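# Debiasing Evaluations Near-Optimally under Every Partial Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Students with high grades rate their courses more kindly, and authors of accepted papers rate their reviews more kindly. Wang, Stelmakh, Wei and Shah model this outcome-induced bias by a known partial ordering. They prove consistency for special orderings, a fixed number of courses, and data containing either bias or noise but not both. We determine how well the bias can be removed in general. The bias may be any bounded vector that obeys the ordering, and the noise is Gaussian with known variance. For every partial ordering, every class size and every number $d$ of courses, we give a polynomial-time estimator whose mean squared error is within a factor $O(\log^4 d)$ of the minimax risk for that ordering. It comes with simultaneous confidence intervals of comparable length, and a variant adapts to the unknown size of the bias. The proof rests on a structural fact: under ordering constraints, the difficulties of estimating the individual courses add up. Neither regularized least squares nor any linear estimator has such a guarantee.

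## 1 Introduction

Many ratings come from people who have just been judged by the party they are rating. Teaching evaluations rise with the grades that students receive [12]. Authors' satisfaction with peer review follows the decision on their paper [25]. An institution that averages such ratings rewards leniency.

The institution does know the grades or decisions, and hence the direction of the bias. Wang, Stelmakh, Wei and Shah [24] express this knowledge as a partial ordering on the bias terms. They propose a regularized least-squares estimator, tuned by cross-validation, and prove its consistency in two extreme cases: no noise, and no bias. They leave open what happens when both are present, under other orderings, in finite samples, with many more courses than students, and without a distributional assumption on the bias.

These questions share one practical concern. An institution has a particular ordering, which it did not choose. *How accurately can the qualities be recovered under that ordering, and can an efficient method achieve this accuracy?* We answer both parts up to logarithmic factors.

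### 1.1 Our contributions

We define the *ambiguity* of a course as the amount by which its quality can move without a detectable change in the data. Our main result (Theorem 2) shows that, for every ordering, the minimax risk equals the worst-case mean squared ambiguity up to factors of $\log d$.

The lower bound is false for general convex constraints. It holds here because alternative explanations of the data can be merged by taking entrywise maxima and minima. The upper bound comes from a new estimator (Section 3). It brackets each quality between two one-sided estimates, retires the courses with the narrowest brackets, and redesigns the brackets for the rest.

We then remove the need to know the size of the bias (Section 4.3), and treat non-Gaussian noise under absolute error (Section 4.4). We evaluate the minimax risk explicitly for every ordering on a fixed number of courses, and for multivariate outcomes with many courses (Section 4.5). Appendix A shows that a new estimator is needed: regularized least squares can be inconsistent for all tuning parameters at once, and all linear estimators can lose a factor of order $\sqrt d$.

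### 1.2 Related work

On the application, the closest work is [24], whose observation model we adopt. Its analysis draws Gaussian bias values and assigns them by a uniformly random total ordering consistent with the constraints. We allow every bounded bias that obeys the constraints.

On the model, our problem is a partially linear isotonic regression. The classical theory [10, 5] is asymptotic, with a random design and a linear part of fixed dimension. Results for isotonic regression on graphs [6] concern the monotone component itself, which for us is a nuisance. Design-dependent bounds for fixed effects [11] cover bias that is constant on known groups.

On optimality for a given design, Donoho [7] showed that affine estimators are nearly minimax for a single linear functional over a convex set. Local moduli of continuity and one-sided intervals are developed in [3, 4, 1]. For a vector of functionals, Juditsky and Nemirovski prove that linear estimators are nearly optimal over a class of symmetric sets called spectratopes [13]. Their polyhedral estimator [14] also covers certain diagonal problems. For direct observations, Neykov characterizes the minimax risk over convex sets [20] and gives efficient estimators for certain symmetric type-2 bodies [21]. Our observations are indirect, our constraint set is not symmetric, and linear estimators are far from optimal on it.

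On technique, we borrow the design of weights by convex duality [7, 14], the splitting of Gaussian data into independent copies [19], successive halving [15], and the intersection-of-intervals form [9] of Lepski's method [16]. Closure of difference constraints under maxima and minima is standard [18]. The link between alternating chains and monotone functions goes back to Markov [17]; see also [2].

## 2 Problem formulation

We use the language of teaching evaluation. There are $d\ge2$ courses with $n$ ratings each. Let $\Omega$ be the set of all $N=dn$ ratings, and let $c(e)\in[d]$ be the course of rating $e$. We observe

$$y_e=x^*_{c(e)}+b_e+z_e,\qquad e\in\Omega, \tag{1}$$

where $x^*\in\mathbb R^d$ holds the qualities, $b$ is the bias and $z$ is the noise. In vector form, $y=Ax^*+b+z$ with $(Ax)_e=x_{c(e)}$.

The outcomes determine a known matrix $D\in[0,1]^{\Omega\times\Omega}$. For a bias level $\sigma\ge0$, let

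$$\mathcal B_\sigma=\Big\{b\in\mathbb R^\Omega:\ \sum_e b_e=0,\quad b_e-b_f\le\sigma D_{ef}\ \text{ for all } e,f\Big\}. \tag{2}$$

The centering fixes the common shift of $x^*$ and $b$.

Our main case is the **ordinal model** of a partial ordering $\preceq$, in which $D_{ef}=0$ if $e\preceq f$ and $D_{ef}=1$ otherwise. Then $\mathcal B_\sigma$ consists of all centered vectors that obey the ordering and have range at most $\sigma$. Other choices of $D$ can require that equal grades induce equal bias, or that close grades induce close bias.

**Goal.** Write $\|\cdot\|$ for the Euclidean norm, and $\|v\|_{[p]}=(\frac1d\sum_i|v_i|^p)^{1/p}$ for $v\in\mathbb R^d$. For each given $D$, we wish to attain the minimax risk

$$\mathfrak M(\sigma)=\inf_{\widehat x}\ \sup_{x^*\in\mathbb R^d,\ b\in\mathcal B_\sigma}\ \mathbb E\|\widehat x-x^*\|_{[2]}^2 .$$

The infimum is over all estimators, possibly randomized, with no limit on computation.

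## 3 Proposed estimator

The estimator takes the bias level $\sigma$ and the noise standard deviation $\eta>0$ as inputs. Section 3.3 removes the first of these.

### 3.1 One-sided estimates

Comparing each student of one course with a lower-graded student of another overestimates the difference in quality. Comparing with a higher-graded student underestimates it. We optimize over all estimates of this kind.

Let $\mathcal G_i$ be the set of weight vectors $g\in\mathbb R^\Omega$ whose entries sum to $1$ over course $i$ and to $0$ over each other course. Thus $\langle g,Ax\rangle=x_i$. Let $s(g)=\max_{b\in\mathcal B_\sigma}\langle g,b\rangle$. For $g_i^+,g_i^-\in\mathcal G_i$, define

$$U_i(y)=\langle g_i^+,y\rangle+s(-g_i^+),\qquad L_i(y)=\langle g_i^-,y\rangle-s(g_i^-). \tag{3}$$

Without noise we have $L_i\le x_i^*\le U_i$, and the width of this bracket is

$$\beta_i(b)=\langle g_i^+-g_i^-,b\rangle+s(-g_i^+)+s(g_i^-).$$

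For a set $S$ of courses, we choose the weights jointly by solving

$$J_S=\min_{g_i^\pm\in\mathcal G_i,\ i\in S}\ \ \max_{b\in\mathcal B_\sigma}\ \sum_{i\in S}\Big(\beta_i(b)+\eta\|g_i^+\|+\eta\|g_i^-\|\Big). \tag{4}$$

The widths are affine in $b$, so the inner maximum is one more evaluation of $s$. Linear programming duality gives

$$s(g)=\min\Big\{\sigma\sum_{e,f}D_{ef}\phi_{ef}:\ \phi\ge0,\ \sum_f(\phi_{ef}-\phi_{fe})=g_e-\bar g\ \text{ for all } e\Big\},$$

where $\bar g$ is the average entry of $g$. Hence (4) is a second-order cone program with $O(dN^2)$ variables. A solution within a factor of two of the optimum can be found in polynomial time, and using it changes only the constants below.

### 3.2 A halving algorithm

Program (4) controls the average width. This does not control the squared error, since a few brackets may be very wide. However, the data reveal which brackets are wide, and those courses can be given new weights.

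**Algorithm 1.** Inputs: $y,D,\sigma,\eta$.

1. Let $R=\lfloor\log_2d\rfloor+1$. Draw independent $\varepsilon_1,\dots,\varepsilon_R\sim\mathcal N(0,I_N)$, and set $y^{(t)}=y+\eta\sqrt R\,\big(\varepsilon_t-\frac1R\sum_{t'}\varepsilon_{t'}\big)$.
2. Set $S_1=[d]$. For $t=1,\dots,R$:
   - Solve (4) with $S=S_t$, and evaluate $U_i,L_i$ at $y^{(t)}$ for $i\in S_t$.
   - Compute $\nu_i=\eta\sqrt R\,(\|g_i^+\|+\|g_i^-\|)$ and $w_i=|U_i-L_i|+\nu_i$.
   - Retire the $\lceil|S_t|/2\rceil$ courses with the smallest $w_i$. For these, set $\widehat x_i=(U_i+L_i)/2$ and $\widehat w_i=w_i$. The remaining courses form $S_{t+1}$.
3. Output $\widehat x$ and $\widehat w$.

For $\delta\in(0,1)$, the associated intervals are

$$I_i=[\widehat x_i-\kappa\widehat w_i,\ \widehat x_i+\kappa\widehat w_i],\qquad \kappa=\sqrt{2\log(8d/\delta)}. \tag{5}$$

### 3.3 Selecting the bias level

Suppose that only a crude bound $\bar\sigma\ge\sigma$ is known, such as the length of the rating scale. Let $K=\max\{1,\lceil\log_2(\bar\sigma\sqrt n/\eta)\rceil\}$. For $k=0,\dots,K$, run Algorithm 1 at level $\sigma_k=2^k\eta/\sqrt n$, and form the intervals $I_i^k$ with $\delta=8^{-K}$.

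For each course $i$, take the smallest $k$ for which $I_i^k\cap\dots\cap I_i^K$ is nonempty, and let $\widetilde x_i$ be the midpoint of this intersection. The estimate $\widehat x_i^{\rm ad}$ is the projection of $\widetilde x_i$ onto $[\bar y_i-\sigma_K,\ \bar y_i+\sigma_K]$, where $\bar y_i$ is the mean rating of the course.

## 4 Theoretical guarantees

### 4.1 Preliminaries

Unless stated otherwise, $c$ and $C$ are positive universal constants, and we assume the following.

- **(A1) Noise:** $z\sim\mathcal N(0,\eta^2I_N)$, with $\eta>0$ known.
- **(A2) Bias:** $b$ is an arbitrary fixed element of $\mathcal B_\sigma$.

A random bias in $\mathcal B_\sigma$ that is independent of the noise is covered by conditioning. Nothing is assumed about $D$, or about the relation between $d$ and $n$.

**Definition 1** (Ambiguity). For $b\in\mathcal B_\sigma$, call $h\in\mathbb R^d$ a *hidden shift at $b$* if $\|Ah+b'-b\|\le\eta$ for some $b'\in\mathcal B_\sigma$. Let $\omega_i^\pm(b)$ be the maximum of $\pm h_i$ over hidden shifts at $b$. The ambiguity of course $i$ is $\omega_i(b)=\omega_i^+(b)+\omega_i^-(b)$, and

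$$\rho_p(\sigma)=\sup_{b\in\mathcal B_\sigma}\|\omega(b)\|_{[p]} .$$

Thus $\omega_i(b)$ is the local modulus of continuity of the single quality $x_i^*$. In $\rho_p$, all courses share the same $b$, but each uses its own hidden shifts.

### 4.2 The estimator is nearly minimax-optimal under every ordering

**Theorem 2.** *The following hold for every $d,n,D,\sigma$ and $\eta$.*

*(a) For $p\ge1$, every estimator $\widetilde x$ satisfies*

$$\sup_{x^*,\,b\in\mathcal B_\sigma}\mathbb E\|\widetilde x-x^*\|_{[p]}\ \ge\ \frac{c\,\rho_p(\sigma)}{\log d}.$$

*(b) For every $x^*$ and $b\in\mathcal B_\sigma$, Algorithm 1 satisfies*

$$\mathbb E\|\widehat x-x^*\|_{[2]}^2+\mathbb E\|\widehat w\|_{[2]}^2\ \le\ C(\log d)^2\rho_2(\sigma)^2 .$$

*(c) With probability at least $1-\delta$, the intervals (5) satisfy $x_i^*\in I_i$ for all $i$.*

*In particular, the mean squared error of Algorithm 1 is at most $C(\log d)^4\,\mathfrak M(\sigma)$.*

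Appendix B.2 contains the proof. The factor $(\log d)^4$ does not depend on the class size, the ordering, or the ratio of bias to noise.

Part (a) uses more than convexity. Suppose that one observes $\theta\in\mathbb R^d$ in noise of level $\eta$, knowing that $\sum_i|\theta_i|\le\eta$. Every coordinate has ambiguity $2\eta$ at the origin, yet the zero estimator has normalized error at most $\eta/\sqrt d$.

Ordering constraints rule out such a gap. As a result, an institution can report a valid interval for every instructor, and the mean squared length of these intervals is within logarithmic factors of the minimax estimation risk.

### 4.3 The bias level need not be known

**Theorem 3.** *For every $\sigma\in[0,\bar\sigma]$, every $x^*$ and every $b\in\mathcal B_\sigma$,*

$$\mathbb E\|\widehat x^{\rm ad}-x^*\|_{[2]}^2\ \le\ C(K+\log d)(\log d)^4\,\mathfrak M(\sigma).$$

See Appendix B.3 for the proof. Since $\mathfrak M(0)=\eta^2/n$, the estimator matches the sample mean up to logarithms when there is no bias. This is the kind of adaptivity that motivates cross-validation in [24], and here it holds at every intermediate bias level as well.

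### 4.4 One round suffices for absolute error

**Proposition 4.** *Replace (A1) by the assumption that $z$ has mean zero and covariance at most $\eta^2I_N$. Solve (4) with $S=[d]$, and set $\widehat x_i=(U_i(y)+L_i(y))/2$. Then*

$$\mathbb E\|\widehat x-x^*\|_{[1]}\le\tfrac12\rho_1(\sigma),\qquad \mathbb E\|\widehat x-x^*\|_{[2]}^2\le\tfrac d4\rho_1(\sigma)^2 .$$

We prove this in Appendix B.4. By Theorem 2(a), this estimator is minimax within $O(\log d)$ for mean absolute error. For fixed $d$, it is minimax within a constant for squared error. It uses no distributional assumption on the bias, and only a covariance bound on the noise.

### 4.5 Explicit rates in the ordinal model

We first take $d$ fixed, as in [24].

**Definition 5** (Alternating chains). Let $S$ be a nonempty proper subset of $[d]$. A chain $e_1\prec\dots\prec e_\ell$ is *$S$-alternating* if its courses lie alternately inside and outside $S$. Let $N_\ell(S)$ be the largest number of ratings covered by disjoint $S$-alternating chains with $\ell$ elements each. In particular, $N_1(S)=N$.

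**Theorem 6.** *For any partial ordering, with the convention $\eta/0=\infty$, let*

$$\psi=\max_S\ \min_{\ell\ge1}\Big(\frac\sigma\ell+\frac\eta{\sqrt{N_\ell(S)}}\Big).$$

*Then $\psi/(4\sqrt d)\le\rho_2(\sigma)\le14d^{3/2}\psi$. Hence $\mathfrak M(\sigma)\asymp\psi^2$, with constants depending only on $d$.*

The proof appears in Appendix B.5. For fixed $\sigma,\eta>0$, the rate $1/n$ is therefore attainable exactly when, for every $S$, a constant fraction of the ratings is covered by disjoint $S$-alternating chains of length at least of order $\sqrt n$.

Next we let $d$ grow. Suppose that each outcome consists of several scores, and that one student is known to be more biased than another only when ahead on all of them.

**Theorem 7.** *Fix $m\ge3$, $\gamma\ge1$ and $\sigma,\eta>0$, and let $c,C$ depend on these. Let the outcomes $v_e\in[0,1]^m$ be independent, each with its own density taking values in $[1/\gamma,\gamma]$. Set $e\preceq f$ if $v_e\le v_f$ entrywise. If $n\ge C\log^2N$, then with probability at least $1-C/N$ over the outcomes,*

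$$c\Big(\frac1n+N^{-2/m}\Big)\ \le\ \mathfrak M(\sigma)\ \le\ C\Big(\frac1n+\Big(\frac{\log N}N\Big)^{2/m}\Big).$$

Appendix B.6 gives the proof. Here additional courses help. Up to logarithms, the bias stops affecting the rate exactly when $d\gtrsim n^{m/2-1}$. By Theorem 2, Algorithm 1 attains these rates up to logarithms from the ordering alone.

## 5 Discussion

For every ordering, the difficulty of debiasing is governed by the ambiguities of the individual courses. One efficient estimator nearly attains this limit and reports its own uncertainty.

**Open problems.** We do not know the smallest power of $\log d$ that an efficient estimator can achieve. It is also open whether the squared-error guarantee holds for large $d$ when only an upper bound on the noise variance is known.

**Limitations.** Algorithm 1 uses Gaussian noise and the exact value of $\eta$ to create independent copies of the data. The constraints (2) must be correct, and bias that violates them is not addressed. A worst-case risk can also be much larger than the risk under a specific bias distribution. For example, $r$ letter grades with no constraint within a grade give $\psi\ge\sigma/r$, whereas [24] obtains consistency for such orderings under Gaussian bias and no noise. Finally, we have not evaluated the estimator empirically.

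# Appendices

## A Auxiliary results

Both results concern the ordinal model with $\sigma=\eta=1$. They are proved in Appendices B.7 and B.8.

### A.1 Comparison with regularized least squares

Let $\mathcal C$ be the cone of vectors that obey the ordering. The estimator $\widehat x^{(\lambda)}$ of [24] minimizes $\|y-Ax-b\|^2+\lambda\|b\|^2$ over $x\in\mathbb R^d$ and $b\in\mathcal C$. At $\lambda=\infty$ it is the sample mean.

**Proposition 8.** *For $d=2$ and $n$ divisible by $3$, there are an ordering with $\mathfrak M(1)\le C/n$ and a bias $b\in\mathcal B_1$ such that, as $n\to\infty$,*

$$\mathbb P\Big(\|\widehat x^{(\lambda)}-x^*\|_{[2]}\ge0.1\ \text{ for all }\lambda\in[0,\infty]\Big)\to1 .$$

No rule for selecting $\lambda$ can therefore make this estimator consistent.

### A.2 Comparison with linear estimators

The sample mean, the reweighted mean of [24], and fixed-effects regressions are all affine in $y$.

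**Proposition 9.** *Let $d\ge4$ be a square, and let $n\ge d\log d$ be even. There is an ordering with $\mathfrak M(1)\le C/d$ under which every affine estimator has worst-case risk at least $1/(16\sqrt d)$.*

## B Proofs

### B.1 Notation and preliminaries

Maxima, minima and inequalities between vectors are entrywise. A bar denotes an average, and a bar with subscript $i$ denotes the average over course $i$.

Every $b\in\mathcal B_\sigma$ has $|b_e|\le\sigma$. Taking $b'=b$ in Definition 1 gives the lower bound below, and averaging $Ah+b'-b$ over course $i$ gives the upper bound:

$$2\eta/\sqrt n\ \le\ \omega_i(b)\ \le\ 4\sigma+2\eta/\sqrt n. \tag{6}$$

The function $\rho_p$ is nondecreasing. Halving $h$, $b$ and $b'$ shows that $\rho_p(2\sigma)\le2\rho_p(\sigma)$.

**Lemma 10.** $J_S=\max_{b\in\mathcal B_\sigma}\sum_{i\in S}\omega_i(b)$.

*Proof.* The objective of (4) is continuous, and it is coercive because $\beta_i\ge0$. So its minimum is attained. The objective equals the maximum of

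$$\sum_{i\in S}\Big(\langle g_i^+,\ b-b_i^++\xi_i^+\rangle-\langle g_i^-,\ b-b_i^-+\xi_i^-\rangle\Big)$$

over vectors $b,b_i^\pm\in\mathcal B_\sigma$ and $\xi_i^\pm$ with $\|\xi_i^\pm\|\le\eta$. For a bilinear function on a product of two convex sets, one of them compact, the infimum and supremum may be exchanged [22].

The infimum of $\pm\langle g,v\rangle$ over $g\in\mathcal G_i$ is $\pm h_i$ if $v=Ah$, and $-\infty$ if $v$ is outside the range of $A$. After the exchange, each $b-b_i^\pm+\xi_i^\pm$ must therefore have the form $Ah$. The vectors $h$ that arise are exactly the hidden shifts at $b$. Maximizing each term separately gives $\sum_{i\in S}\omega_i(b)$. ∎

**Lemma 11.** *Suppose that some estimator has worst-case expected $\|\cdot\|_{[p]}$ error $r$. Consider $M\ge2$ parameters $(x^j,b^j)\in\mathbb R^d\times\mathcal B_\sigma$ and a vector $\mu$ with $\|Ax^j+b^j-\mu\|^2\le\frac12\eta^2\log M$ for all $j$. Then $\|x^j-x^{j'}\|_{[p]}\le14r$ for some $j\ne j'$.*

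*Proof.* Let $\Delta$ be the smallest pairwise distance, and let $F_j$ be the event that the estimate is at distance less than $\Delta/2$ from $x^j$. These events are disjoint.

Let $P_j$ be the law of the data under the $j$th parameter, and let $P_0=\mathcal N(\mu,\eta^2I)$. The likelihood ratio $dP_j/dP_0$ has second moment $\exp(\|Ax^j+b^j-\mu\|^2/\eta^2)\le\sqrt M$ under $P_0$. Two uses of Cauchy–Schwarz give

$$\frac1M\sum_jP_j(F_j)\le\frac{M^{1/4}}M\sum_j\sqrt{P_0(F_j)}\le M^{-1/4}<\frac67 .$$

Under some $P_j$, the error is thus at least $\Delta/2$ with probability at least $1/7$. Hence $r\ge\Delta/14$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Proof of part (a)

Fix $b\in\mathcal B_\sigma$ and an estimator with worst-case expected error $r$. We show that $\|\omega^+(b)\|_{[p]}\le Cr\log d$. The same bound for $\omega^-(b)$ follows by negating all vectors and transposing $D$. Together, the two bounds prove part (a).

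**Step 1: Merging hidden shifts.** For each course $a$, take a pair $(h,b')$ that attains $\omega_a^+(b)$, and set

$$h^a=\tfrac14h,\qquad b^a=\tfrac34b+\tfrac14b'\in\mathcal B_\sigma,\qquad \xi^a=Ah^a+b^a-b .$$

Then $h^a_a=\omega_a^+(b)/4$ and $\|\xi^a\|\le\eta/4$. For a nonempty set $T\subseteq[d]$, define

$$h^T=\max_{a\in T}h^a,\qquad b^T=\min_{a\in T}b^a,\qquad \xi^T=Ah^T+b^T-b .$$

The vector $b^T$ satisfies the inequalities in (2). Indeed, if $a$ attains the minimum at $f$, then $b^T_e-b^T_f\le b^a_e-b^a_f\le\sigma D_{ef}$.

Now fix a rating $e$. Let $a$ attain the maximum in $h^T_{c(e)}$, and let $a'$ attain the minimum in $b^T_e$. Then $\xi_e^{a'}\le\xi_e^T\le\xi_e^a$. It follows that

$$\|\xi^T\|^2\le\sum_{a\in T}\|\xi^a\|^2\le|T|\,\eta^2/16. \tag{7}$$

Let $\mu_T$ be the average entry of $b^T$, and put $x^T=h^T+\mu_T\mathbf 1$. Then $(x^T,\ b^T-\mu_T\mathbf 1)$ lies in $\mathbb R^d\times\mathcal B_\sigma$. Under this parameter, the data have mean $b+\xi^T$.

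**Step 2: Removing a constant fraction of the shifts.** We claim that every $S\subseteq[d]$ with $|S|\ge2$ has a nonempty subset $S'$ with

$$|S'|\le\tfrac{11}{12}|S|\qquad\text{and}\qquad\|h^S-h^{S'}\|_{[p]}\le14r. \tag{8}$$

Choose $k=\lfloor|S|/2\rfloor\ge|S|/3$ disjoint pairs in $S$. Following Gilbert [8], take a maximal subset of $\{0,1\}^k$ with pairwise Hamming distances at least $k/4$. The balls of radius $k/4$ around its words cover the cube. By Hoeffding's inequality, each ball contains at most an $e^{-k/8}$ fraction of the cube. So there are $M\ge e^{k/8}$ words, and in particular $M\ge2$.

Each word selects one course from each pair, giving a set $T\subseteq S$ of size $k$. Any two of these sets satisfy $|T'\setminus T|=|T\setminus T'|\ge k/4\ge|S|/12$.

By (7), $\|\xi^T\|^2\le k\eta^2/16\le\frac12\eta^2\log M$. Lemma 11 with $\mu=b$ therefore gives two distinct sets $T,T'$ with $\|x^{T'}-x^T\|_{[p]}\le14r$. Name them so that $\mu_T\le\mu_{T'}$. Then $h^{T'}-h^T\le x^{T'}-x^T$.

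Let $S'=S\setminus(T'\setminus T)$. We have $T\subseteq S'$ and $h^S=\max(h^{S'},h^{T'})$. Hence

$$0\le h^S-h^{S'}\le(h^{T'}-h^T)_+\le(x^{T'}-x^T)_+,$$

which proves (8).

**Step 3: Iterating.** Starting from $S=[d]$, we reach a singleton $\{a\}$ after at most $\log d/\log(12/11)\le12\log d$ applications of (8). Lemma 11 applies to the two parameters $(0,b)$ and $(h^a,b^a)$, since $\frac1{16}\le\frac12\log2$. It gives $\|h^a\|_{[p]}\le14r$.

Finally, $h^{[d]}\ge\omega^+(b)/4\ge0$. By the triangle inequality,

$$\tfrac14\|\omega^+(b)\|_{[p]}\le\|h^{[d]}\|_{[p]}\le14r\,(1+12\log d).\qquad∎$$

#### B.2.2 Proof of parts (b) and (c)

**Step 1: The rounds use independent noise.** The vectors $z^{(t)}=y^{(t)}-Ax^*-b$ are centered and jointly Gaussian, with

$$\operatorname{Cov}(z^{(t)},z^{(t')})=\eta^2I+\eta^2R\big(\mathbb 1\{t=t'\}-\tfrac1R\big)I=\eta^2R\,\mathbb 1\{t=t'\}\,I .$$

So they are independent. Condition on $z^{(1)},\dots,z^{(t-1)}$, which fixes $S_t$ and the weights of round $t$. For $i\in S_t$, let

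$$\zeta_i=\max_\pm\frac{|\langle g_i^\pm,z^{(t)}\rangle|}{\eta\sqrt R\,\|g_i^\pm\|}.$$

This is the larger of two absolute standard normal variables. Thus $\mathbb E\zeta_i^4\le6$ and $\mathbb P(\zeta_i>\kappa)\le4e^{-\kappa^2/2}$.

**Step 2: The error in one round.** By (3),

$$L_i-\zeta_i\nu_i\le x_i^*\le U_i+\zeta_i\nu_i,\qquad |U_i-L_i|\le\beta_i(b)+\zeta_i\nu_i .$$

A course retired in this round therefore satisfies

$$|\widehat x_i-x_i^*|\le\max(1,\zeta_i)\,w_i. \tag{9}$$

Let $W=\sum_{i\in S_t}w_i$. At least half of the courses in $S_t$ have a score no smaller than that of any retired course. So every retired course has $w_i\le2W/|S_t|$. By Minkowski's inequality, Lemma 10 and Cauchy–Schwarz,

$$(\mathbb EW^4)^{1/4}\le\sum_{i\in S_t}\big(\beta_i(b)+C\nu_i\big)\le C\sqrt R\,J_{S_t}\le C\sqrt{R\,|S_t|\,d}\ \rho_2(\sigma).$$

Using Cauchy–Schwarz once more,

$$\mathbb E\sum_{i\text{ retired in round }t}\max(1,\zeta_i)^2w_i^2\ \le\ \frac4{|S_t|^2}\sum_{i\in S_t}\mathbb E\big[\max(1,\zeta_i)^2W^2\big]\ \le\ CRd\,\rho_2(\sigma)^2 .$$

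**Step 3: Summing over rounds.** Since $|S_{t+1}|=\lfloor|S_t|/2\rfloor$, every course retires in one of the $R\le C\log d$ rounds. Summing the last display over rounds, dividing by $d$ and using (9) proves part (b).

We also have $\sum_t|S_t|\le2d$. So, with probability at least $1-8de^{-\kappa^2/2}=1-\delta$, every $\zeta_i$ in every round is at most $\kappa$. As $\kappa\ge1$, inequality (9) proves part (c).

The last assertion of the theorem follows from parts (a) and (b) and Jensen's inequality. ∎

### B.3 Proof of Theorem 3

Let $k^*$ be the smallest $k$ with $\sigma_k\ge\sigma$. Then $\rho_2(\sigma_{k^*})\le3\rho_2(\sigma)$. This follows from $\sigma_{k^*}\le2\sigma$ if $k^*\ge1$, and from (6) if $k^*=0$.

For every $k\ge k^*$ we have $b\in\mathcal B_{\sigma_k}$. By Theorem 2(c), all intervals at these levels cover the true qualities, except with probability at most $(K+1)8^{-K}\le4^{-K}$. When they do, both $\widetilde x_i$ and $x_i^*$ lie in $I_i^{k^*}$. Hence $|\widetilde x_i-x_i^*|\le2\kappa\widehat w_i$, where $\widehat w$ is the output at level $k^*$.

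The point $x_i^*+\bar z_i=\bar y_i-\bar b_i$ always lies in the interval onto which we project. Therefore

$$|\widehat x_i^{\rm ad}-x_i^*|\le\min\{|\widetilde x_i-x_i^*|,\ 2\sigma_K\}+2|\bar z_i| .$$

By Theorem 2(b), the risk is at most

$$C\Big(\kappa^2(\log d)^2\rho_2(\sigma)^2+4^{-K}\sigma_K^2+\eta^2/n\Big).$$

Here $4^{-K}\sigma_K^2=\eta^2/n\le\rho_2(\sigma)^2$ and $\kappa^2\le C(K+\log d)$. Theorem 2(a) completes the proof. ∎

### B.4 Proof of Proposition 4

The means of $L_i$ and $U_i$ bracket $x_i^*$ and differ by $\beta_i(b)$. So the bias of $\widehat x_i$ is at most $\beta_i(b)/2$ in absolute value. Its standard deviation is at most $\eta(\|g_i^+\|+\|g_i^-\|)/2$. By Lemma 10,

$$\sum_i\big(\mathbb E(\widehat x_i-x_i^*)^2\big)^{1/2}\le\tfrac12J_{[d]}=\tfrac d2\rho_1(\sigma),$$

and both claims follow. ∎

### B.5 Proof of Theorem 6

Write $\psi_S$ for the inner minimum in the definition of $\psi$.

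**Upper bound.** Let $h$ be a hidden shift, so that $Ah=u+\xi$ with $u=b-b'$ and $\|\xi\|\le\eta$. The vector $u$ has range at most $2\sigma$. Since $b$ and $b'$ are monotone, its total variation along any chain is also at most $2\sigma$.

Let $\Delta$ be a gap between consecutive distinct values of $h$, and let $S$ be the set of courses above the gap. For $\ell\ge2$ with $N_\ell(S)>0$, take $N_\ell(S)/\ell$ disjoint $S$-alternating chains with $\ell$ elements. Each contains at least $\ell/3$ disjoint consecutive pairs $(e,f)$, and each such pair satisfies $\Delta\le|u_e-u_f|+|\xi_e|+|\xi_f|$. Summing over all pairs gives

$$\Delta\,\frac{N_\ell(S)}3\le2\sigma\frac{N_\ell(S)}\ell+\eta\sqrt{N_\ell(S)} .$$

For $\ell=1$, averaging over courses gives $\Delta\le2\sigma+2\eta/\sqrt n\le2\sqrt d\,(\sigma+\eta/\sqrt N)$.

Thus every gap is at most $6\sqrt d\,\psi$. Also $|\bar h|=|\bar\xi|\le\eta/\sqrt N\le\psi$. So $|h_i|\le7d^{3/2}\psi$ for all $i$, which proves the upper bound.

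**Lower bound.** Fix $S$. We have $\psi_S\le\sigma+\eta/\sqrt N$. If $\psi_S\ge2\sigma$, then $\psi_S\le2\eta/\sqrt N\le\rho_2(\sigma)$ by (6).

Otherwise, let $\ell=\lceil2\sigma/\psi_S\rceil\le4\sigma/\psi_S$. Since $\sigma/\ell\le\psi_S/2$, the definition of $\psi_S$ gives $\psi_S\sqrt{N_\ell(S)}\le2\eta$.

Let $X$ be the union of a largest family of disjoint $S$-alternating chains with $\ell$ elements. Then $|X|=N_\ell(S)$, and $\Omega\setminus X$ contains no such chain. For $e\in\Omega$, consider the $S$-alternating chains in $\Omega\setminus X$ whose elements are all $\preceq e$. Let $r_1(e)$ be the largest size of such a chain whose top element has its course in $S$. Let $r_0(e)$ be the largest size of one whose top element has its course outside $S$. Each is zero if no such chain exists.

Both functions are monotone, with values in $[0,\ell]$. Deleting a top element shows that $|r_1-r_0|\le1$. For $e\notin X$, appending $e$ to a chain shows that $r_1(e)-r_0(e)$ equals $1$ if $c(e)\in S$, and $-1$ otherwise.

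Put $\tau=\psi_S/4$, $b=\tau r_1$ and $b'=\tau r_0$. Let $h$ equal $\tau$ on $S$ and $-\tau$ elsewhere. Both biases have range at most $\tau\ell\le\sigma$, and

$$\|Ah+b'-b\|\le2\tau\sqrt{|X|}\le\eta .$$

Centering $b$ and $b'$, and adding the corresponding constant to $h$, produces a hidden shift with two entries that differ by $2\tau$. Some course thus has ambiguity at least $\tau$, so $\rho_2(\sigma)\ge\tau/\sqrt d$. The claim about $\mathfrak M$ follows from Theorem 2. ∎

### B.6 Proof of Theorem 7

**Lower bound.** The submodel $b=0$ gives $\mathfrak M(\sigma)\ge\eta^2/n$.

The expected number of chains with $H$ elements is at most $(\gamma N)^H/(H!)^m$. For $H=\lceil3(2\gamma N)^{1/m}\rceil$, this is at most $2^{-H}\le C/N$. Suppose that there is no such chain, and let $r(e)\in[1,H]$ be the size of the longest chain with top element $e$.

Let $h\in\{0,1\}^d$ have $\lfloor d/2\rfloor$ ones, and let $\tau=\sigma/H$. Both $\tau r$ and $\tau(r-Ah)$ are monotone with range at most $\sigma$. After centering these two biases, the qualities $0$ and $\tau(h-\bar h\mathbf 1)$ produce the same law of the data. Hence $\mathfrak M(\sigma)\ge c\tau^2\ge cN^{-2/m}$.

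**Upper bound.** For $k\in[d]$, let $q_k$ be the largest power of two with $q_k^m\le kn/(32\gamma\log N)$. The assumption on $n$ ensures that $q_k\ge1$. Grid $k$ divides the cube into $q_k^m$ equal cells, and grid $d$ refines all the others. Put $q=q_d$. Let $Q(e)$ be the cell of grid $d$ that contains $v_e$, and let $\Pi$ replace each entry of a vector in $\mathbb R^\Omega$ by the average over its cell.

*Step 1: Courses and cells are well connected.* We use the matrix Chernoff bound [23, Theorem 1.1]. Consider a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $B$. If its mean has least eigenvalue at least $\mu$, then the sum has least eigenvalue at least $\mu/2$, except with probability at most $Me^{-\mu/(8B)}$.

Apply this to the quadratic forms $(h,u)\mapsto(h_{c(e)}-u_{Q(e)})^2$, on the space $\{\bar h=0\}$ with squared norm $n\|h\|^2+Nq^{-m}\|u\|^2$. For uniform outcomes, the mean of their sum is exactly this squared norm. So we may take $\mu=1/\gamma$, $M\le2N$ and $B=1/n+q^m/N\le1/(16\gamma\log N)$. Minimizing over $u$, we find that with probability at least $1-2/N$,

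$$\|(I-\Pi)Ah\|^2\ge\frac n{2\gamma}\|h\|^2\qquad\text{whenever }\bar h=0 .$$

On this event, consider the estimator $\bar y\mathbf 1+(A^\top(I-\Pi)A)^\dagger A^\top(I-\Pi)y$, where $\dagger$ denotes the pseudoinverse. Its risk is at most

$$\frac{\eta^2}N+\frac{2\gamma\eta^2}n+4\gamma^2\|\theta(b)\|_{[2]}^2,\qquad\text{where }\ \theta(b)=\frac1nA^\top(I-\Pi)b. \tag{10}$$

*Step 2: The remaining bias is small.* Each $b\in\mathcal B_\sigma$ is a constant plus $\sigma$ times a convex combination of indicators of upward-closed sets $V\subseteq\Omega$. So it suffices to bound $\theta(\mathbf 1_V)$.

Call a cell *split* if it contains ratings both inside and outside $V$. For every $k$, the quantity $n|\theta_i(\mathbf 1_V)|$ is at most the number of ratings of course $i$ in split cells of grid $k$. Each diagonal of cells in direction $(1,\dots,1)$ contains at most one split cell. So grid $k$ has at most $mq_k^{m-1}$ split cells.

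Fix $k$ courses and at most $mq_k^{m-1}$ cells of grid $k$. The number $Z$ of their ratings in these cells is a sum of independent indicators, with mean at most $\gamma mkn/q_k$. The logarithm of the number of such choices is at most

$$k\log N+2mq_k^{m-1}\log N\le k\log N+2mkn/q_k .$$

Apply the Chernoff bound $\mathbb P(Z\ge t)\le2^{-t}$, valid for $t\ge6\,\mathbb EZ$, and a union bound. With probability at least $1-1/N$, we have $Z\le C(kn/q_k+k\log N)$ for all $k$ and all choices.

On this event, for every $V$, the $k$th largest entry of $|\theta(\mathbf 1_V)|$ is at most $C(1/q_k+\log N/n)$. Since $m\ge3$, we have $\frac1d\sum_kq_k^{-2}\le C(\log N/N)^{2/m}$. Also $(\log N/n)^2\le1/n$. Substituting into (10) finishes the proof. ∎

### B.7 Proof of Proposition 8

Let $n=3k$. The ordering is the disjoint union of three parts:

- one chain of $2k$ ratings that alternates between the two courses;
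- $k$ pairs $e\prec f$, with $e$ in course 1 and $f$ in course 2;
- $k$ isolated ratings from each course.

Theorem 6 with $\ell=2k$ gives $\mathfrak M(1)\le C/n$. Let $b$ equal $\frac12$ on the isolated ratings of course 1, $-\frac12$ on those of course 2, and $0$ elsewhere. The estimator is shift-equivariant, so we take $x^*=0$.

Since $\mathcal C$ is a cone, completing the square gives

$$\min_{b'\in\mathcal C}\big(\|v-b'\|^2+\lambda\|b'\|^2\big)=\frac1{1+\lambda}\operatorname{dist}(v,\mathcal C)^2+\frac\lambda{1+\lambda}\|v\|^2,$$

an identity used in [24] for total orderings. Write $x=(\mu+t,\mu-t)$ and $a=A(1,-1)^\top$. The cone $\mathcal C$ is invariant under adding constants, and $a\perp\mathbf 1$. So for every $\lambda\in[0,\infty]$, the fitted $t$ minimizes a convex combination of the convex functions

$$F_1(t)=\operatorname{dist}(y-ta,\mathcal C)^2,\qquad F_2(t)=\|y-ta\|^2 .$$

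Fix $t=0.1$. Then $F_2'(t)/k\to12t-2<0$ in probability.

For $F_1$, the isolated ratings contribute nothing. On the chain, let $v^\uparrow$ be the isotonic projection of $v=z-ta$. The chain contributes $-2\langle a,v-v^\uparrow\rangle$ to $F_1'(t)$. Since $a$ alternates in sign and $v^\uparrow$ is monotone, $|\langle a,v^\uparrow\rangle|\le2\|v\|_\infty$. This contribution is therefore $4kt+o_P(k)$.

Each pair contributes $-2(z_e-z_f-2t)_+$, whose mean is at most $4t-2/\sqrt\pi$. Hence $F_1'(t)/k$ converges in probability to a limit of at most $8t-2/\sqrt\pi<0$.

With probability tending to one, both derivatives are negative at $0.1$. Every minimizer of every convex combination then exceeds $0.1$. Since $\|x\|_{[2]}\ge|t|$, the claim follows. ∎

### B.8 Proof of Proposition 9

Let $d=q^2$, and index the courses by pairs $(u,v)\in[q]^2$. There are $q$ grades. One half of course $(u,v)$ receives grade $u$, and the other half receives grade $v$. Set $e\prec f$ if $e$ has a strictly lower grade than $f$.

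**The minimax risk.** Let $\zeta$ be the largest absolute average of $z$ over the $2d$ halves. Then $\mathbb E\zeta^2\le C\log d/n\le C/d$.

Choose $(\widehat x,\widehat b)\in\mathbb R^d\times\mathcal B_1$ to minimize the largest absolute average of $y-A\widehat x-\widehat b$ over a half, and put $h=\widehat x-x^*$. The average of $b-\widehat b$ over either half of course $i$ is within $2\zeta$ of $h_i$. In particular, $|\bar h|\le2\zeta$.

Let $\alpha_u$ be the range of $b-\widehat b$ on grade $u$. Monotonicity gives $\sum_u\alpha_u\le2$. Two courses $i,i'$ that share grade $u$ satisfy $|h_i-h_{i'}|\le\alpha_u+4\zeta$. Let $u_0$ minimize $\alpha_u$. Passing through course $(u,u_0)$ or $(v,u_0)$ gives

$$|h_{(u,v)}-h_{(u_0,u_0)}|\le2\min(\alpha_u,\alpha_v)+8\zeta .$$

We have $\sum_{u,v}\min(\alpha_u,\alpha_v)^2\le(\sum_u\alpha_u)^2\le4$. Therefore

$$\|h\|_{[2]}^2\le\bar h^2+\|h-h_{(u_0,u_0)}\mathbf 1\|_{[2]}^2\le C(1/d+\zeta^2),$$

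and $\mathfrak M(1)\le C/d$.

**Affine estimators.** An estimator $My+x^0$ with finite worst-case risk must have $MA=I$. Let $\widetilde M=M(I-\mathbf 1\mathbf 1^\top/N)$, so that $\widetilde MA=I-\mathbf 1\mathbf 1^\top/d$.

For a half $H$, let $m_H$ be the sum of the columns of $\widetilde M$ indexed by $H$. The two vectors $m_H$ of course $i$ add up to the $i$th column of $\widetilde MA$. Hence $\sum_H\|m_H\|^2\ge(d-1)/2$. The halves in some grade $u$ contribute at least $(d-1)/(2q)$ to this sum.

Let $\widetilde b$ equal $-\frac12$ below grade $u$ and $\frac12$ above it. On each half in grade $u$, let it take a common value $\pm\frac12$, chosen uniformly and independently across halves. Its centered version $b$ lies in $\mathcal B_1$, and $Mb=\widetilde M\widetilde b$. Averaged over the signs, the risk is at least

$$\frac1d\,\mathbb E\|\widetilde M\widetilde b+x^0\|^2\ \ge\ \frac1d\cdot\frac14\cdot\frac{d-1}{2q}\ \ge\ \frac1{16\sqrt d}.\qquad∎$$
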